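# A Centroid Proof of the 3/2 Lower Bound for Embedding Edit Distance into $\ell_1$ and Squared $\ell_2$

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

Two strings are within *edit distance* $k$ if at most $k$ single-character insertions, deletions and substitutions lead from one to the other. One way to search or compare strings under this distance is to replace them by vectors, whose distances are cheaper to compute. The loss of accuracy is measured by distortion. A map $f$ from a finite metric space $(X,D)$ into $\ell_1$ has *distortion* at most $c$ if, after $f$ is rescaled,

$$D(u,v)\le \|f(u)-f(v)\|_1\le c\,D(u,v)\qquad\text{for all }u,v\in X.$$

For maps into *squared* $\ell_2$, the middle term is $\|f(u)-f(v)\|_2^2$. The dimension is unrestricted in both cases.

Andoni, Deza, Gupta, Indyk and Raskhodnikova [ADGIR03] proved that, for either target and every $\epsilon>0$, the edit distance on binary strings of length at most $d$ requires distortion at least $3/2-\epsilon$ once $d$ is large. They found the shortest path metric of the complete bipartite graph $K_{2,n}$ inside the edit metric. Their main theorem is the lower bound for this graph, which they proved twice: by a negative type inequality, and by a longer computation in coordinates.

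The optimal distortion of $K_{2,n}$ is now known exactly, both in squared $\ell_2$ [Rob23] and in $\ell_1$ [Mor26]. The lower bounds in these works again use weighted inequalities over all pairs of vertices. For the edit metric itself, other sets of strings and much longer arguments give bounds that grow with $d$ [KN06]. These include $\Omega(\log d)$ for $\ell_1$ [KR06] and $\Omega(\log d/\log\log d)$ for squared $\ell_2$ [AK10]. A recent preprint [OAI26] gives $\exp(\Omega(\sqrt{\log d\log\log d}))$ for $\ell_1$, matching the upper bound of [OR07] up to the constant in the exponent.

In this note we give a simpler proof of the main theorem of [ADGIR03], for both targets and with the same bound $3/2-1/n$. We place the origin at the centroid of the large side of $K_{2,n}$ and evaluate one identity at two points: the nearest point of the large side, and the farther point of the small side. The proof needs no weights, no sum over all pairs and no cited inequality. Only this argument is offered as a contribution. The bound, the strings and the matching embeddings are known, and we verify them to keep the note self-contained.

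## 2 A hard set of binary strings

The graph $K_{2,n}$ has sides $\{A_1,A_2\}$ and $\{B_1,\dots,B_n\}$. Distinct vertices are at distance 1 if they lie on opposite sides, and at distance 2 otherwise. Following [ADGIR03], we identify the vertices with the strings

$$A_1=(10)^n,\qquad A_2=(10)^{n-1},\qquad B_i=(10)^{i-1}\,1\,(10)^{n-i}.$$

Their edit distances agree with the graph distances:

- Inserting a 0 after the displayed 1 of $B_i$ gives $A_1$, and deleting that 1 gives $A_2$. So strings on opposite sides are at distance 1, and strings on the same side are at distance at most 2.
- The lengths of $A_1$ and $A_2$ differ by 2, so their distance is 2.
- For $i<j$, the strings $B_i$ and $B_j$ differ in position $2i$. They have the same length and the same number of ones, whereas a single edit changes at least one of these quantities. So their distance is 2.

## 3 The lower bound

**Theorem 3.1.** *For every $n\ge2$, every embedding of the $K_{2,n}$-metric into squared $\ell_2$ or into $\ell_1$ has distortion at least $3/2-1/n$. In particular, for every $\epsilon>0$ the distortion is at least $3/2-\epsilon$ once $n\ge1/\epsilon$.*

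**Proof.** Let $f$ be an embedding into squared $\ell_2$ with distortion $c$, scaled as in the definition. Translate it so that the vectors $x_i=f(B_i)$ sum to zero, and put $S=\sum_i\|x_i\|_2^2$. For every vector $y$, the cross terms $-2\langle y,x_i\rangle$ then sum to zero, so

$$\sum_{i=1}^n\|y-x_i\|_2^2=n\|y\|_2^2+S.\tag{1}$$

First let $y$ be a shortest of the $x_i$. The left side of (1) is at least $2(n-1)$ and the right side is at most $2S$. Hence $S\ge n-1$.

Now let $y$ be the longer of $f(A_1)$ and $f(A_2)$. These points are at least $\sqrt2$ apart, so $\|y\|_2\ge\sqrt2/2$. The left side of (1) is at most $nc$. Hence $nc\ge n/2+(n-1)$, which is the required bound.

The $\ell_1$ case follows by the standard reduction. Send $v\in\ell_1$ to the function $\phi_v(k,t)=\mathbf 1[t<v_k]-\mathbf 1[t<0]$ in $L_2(\mathbb N\times\mathbb R)$. The difference $\phi_v-\phi_w$ equals $\pm1$ for $t$ between $v_k$ and $w_k$, and vanishes elsewhere. Thus $\|\phi_v-\phi_w\|_2^2=\|v-w\|_1$, and any $n+2$ of these functions span a Euclidean space. ∎

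The strings of Section 2 have length at most $2n$, so taking $n=\lfloor d/2\rfloor$ gives the bound for edit distance.

**Corollary 3.2.** *For $d\ge4$, every embedding of the edit metric on binary strings of length at most $d$ into squared $\ell_2$ or into $\ell_1$ has distortion at least $3/2-1/\lfloor d/2\rfloor$.*

The constant $3/2$ in Theorem 3.1 cannot be raised. We recall the embedding that shows this.

**Theorem 3.3** ([ADGIR03]). *For every $n\ge2$, the $K_{2,n}$-metric embeds into $\ell_1$, and hence into squared $\ell_2$, with distortion $3/2$.*

**Proof.** Use one coordinate for each subset $T\subseteq\{1,\dots,n\}$, followed by $n$ further coordinates with standard basis $e_1,\dots,e_n$. Let $u$ have entry $2^{1-n}$ at every $T$. Let $u_i$ agree with $u$ at the sets containing $i$ and vanish at the others. Define

$$f(A_1)=(0,0),\qquad f(A_2)=(u,0),\qquad f(B_i)=(u_i,\,e_i/2).$$

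Half of the subsets contain $i$, and for $i\ne j$ half of them contain exactly one of $i,j$. Therefore $\|u\|_1=2$ and

$$\|u_i\|_1=\|u-u_i\|_1=\|u_i-u_j\|_1=1.$$

So $f$ preserves every distance 2 and stretches every distance 1 to $3/2$. ∎

For squared $\ell_2$, the term $1/n$ in Theorem 3.1 is also exact. The appendix gives the embedding.

## 4 Comparison with earlier proofs

**Weighted inequalities.** The first proof in [ADGIR03] quotes the negative type inequality [DL97]: if $\sum_p b_p=0$, then $\sum_{p<q}b_pb_q\|z_p-z_q\|_2^2\le0$ for all Euclidean vectors $z_p$. It takes $n$ even, chooses weights $-n/2$ and $1$ for the two sides, and adds up the three classes of pairs. Robertson [Rob23] uses proportional weights, in the form of a positive semidefinite matrix. Mori [Mor26] uses the hypermetric inequality, which gives a better lower order term for $\ell_1$ but does not hold in squared $\ell_2$.

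These calculations are short once the inequality is granted, and ours is related to them. Summing (1) over $y=x_1,\dots,x_n$ gives the usual formula for the sum of all squared distances $\|x_i-x_j\|_2^2$, from which the instance of negative type used in [ADGIR03] can be derived. Choosing a shortest $x_i$ makes that formula unnecessary. Our proof uses only $2n$ of the $\binom{n+2}{2}$ distances, selected according to $f$, and does not depend on the parity of $n$.

**Coordinates and inner products.** The closest earlier argument is the appendix of [ADGIR03], where the split $3/2=1/2+1$ already appears. That proof proceeds by contradiction. It places $f(A_1)$ and $f(A_2)$ symmetrically on an axis, and adds a coordinate to make the other vectors orthogonal to that axis. It then bounds their norms and all their pairwise inner products, and finishes with an expansion of $\|\sum_i x_i\|_2^2$ credited to Guruswami. With the origin at the centroid of the $x_i$, the cross terms cancel, so no vector has to be modified and no inner product has to be estimated.

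**Classical ingredients.** Identity (1) is the parallel axis theorem. The estimate $S\ge n-1$ is a form of the simplex bound for sphere packings (see [Ran55]), which is usually proved by summing over all pairs. For the reduction from $\ell_1$ to squared $\ell_2$, see [DL97].

## A An embedding into squared $\ell_2$ with distortion $3/2-1/n$

Up to scaling and a rigid motion, the following embedding is a special case of [Rob23, Theorem 4.3]. For $n\ge2$, map $K_{2,n}$ into $\mathbb R^{n+1}$ by

$$f(B_i)=(e_i,0),\qquad f(A_1)=\Big(\tfrac1n,\dots,\tfrac1n,\tfrac1{\sqrt2}\Big),\qquad f(A_2)=\Big(\tfrac1n,\dots,\tfrac1n,-\tfrac1{\sqrt2}\Big).$$

Distinct vertices on the same side have images at squared distance 2. For vertices on opposite sides, the squared distance is

$$\Big(1-\frac1n\Big)^2+\frac{n-1}{n^2}+\frac12=\frac32-\frac1n\ge1.$$

The distortion is therefore $3/2-1/n$, so Theorem 3.1 is sharp for squared $\ell_2$ for every $n\ge2$.
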